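\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{\bf\large Sharp Thresholds for Strong Correlation in Approximate Factor Models\\ with Sparse VAR Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse vector autoregressions have been proposed for idiosyncratic errors that are too strongly correlated for classical factor analysis. We determine how strong their correlation can be. Consider $p$ series of variance at most one that follow a stable VAR(1) with mutually uncorrelated innovations. Every equation has at most $s$ regressors and population $R^2$ at most $r<1$, and every series enters at most $D$ equations. For fixed $(s,D,r)$ we find the exact worst-case order of every covariance eigenvalue. For the leading one it is $1$ if $Dr<1$, it is $p^\alpha$ with $\alpha=\log(Dr)/\log(D/s)$ if $sr<1<Dr$, and it is $p$ if $\min\{s,D\}r>1$. The critical cases give $\log p$, $\sqrt p$ and $p/\log p$. For Gaussian errors in the intermediate phase, principal components from $T$ observations recover factors of strength well above $p^\alpha+p/T$. Conversely, some factor of strength of order $p^\alpha$ is imitated exactly by a network without common shocks, if the data are sampled at intervals of order $\log p$. We also study finite-range interactions with unit innovation variances on an infinite vertex-transitive graph. Bounded univariate spectral densities force bounded eigenvalues, whatever the coefficients, if and only if the graph is recurrent. Bounded variances alone do so if and only if it has linear growth.
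\end{abstract}

\section{Introduction.}

Factor analysis of a large panel rests on a separation of eigenvalues. In the approximate factor model of Chamberlain and Rothschild (1983),
\begin{equation}\label{eq:afm}
X_t=\Lambda F_t+u_t,
\end{equation}
the $K$ factors contribute eigenvalues that grow with the number $p$ of series, while those of the idiosyncratic component $u_t$ stay bounded. The generalized dynamic factor model asks the same of the spectral density matrix (Forni and Lippi, 2001). Conditions of this kind underlie principal component (PC) estimation and the usual criteria for choosing $K$ (Bai and Ng, 2002).

Lin and Michailidis (2019) argued that these conditions often fail, and proposed the specification
\begin{equation}\label{eq:var}
u_t=Bu_{t-1}+\epsilon_t,
\end{equation}
with a sparse transition matrix $B$ and cross-sectionally uncorrelated innovations. They estimate $B$ and the factor space jointly from the lag-adjusted equation for $X_t-BX_{t-1}$. Their premise is that a sparse VAR can be strongly correlated, but they do not quantify it. Their error bounds, like those of Basu and Michailidis (2015), take the extreme eigenvalues of the spectral density as given. Later work on the same decomposition restores weak correlation by assumption. Krampe and Margaritella (2021) require the powers of $B$ to decay geometrically in operator norm, uniformly in $p$, and Barigozzi et al.\ (2024) bound the row and column sums of the moving average coefficients. It has therefore remained unclear when sparse VAR errors violate the classical conditions, by how much, and whether they can pass for factors.

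Economists meet the same question when they ask whether comovement is due to common shocks or to unit-level shocks that travel through a network (Foerster et al., 2011; Acemoglu et al., 2012). Norm restrictions on $B$ give weak dependence (Chudik and Pesaran, 2011), and a unit with very many outgoing links acts as a factor (Chudik and Pesaran, 2013). The work closest to ours is Mlikota (2026), who relates the scree plot to the singular values of the network. He also observes, in his Remark 3, that a binary tree produces a diverging eigenvalue without any hub, and then sets such networks aside. To our knowledge, no sharp bound was available for networks of bounded degree.

We give such bounds, for stable VAR(1) errors with uncorrelated innovations and bounded variances.
\begin{enumerate}
\item Fix the in-degree $s$, the out-degree $D$ and a bound $r<1$ on the $R^2$ of the equations. Theorem~\ref{thm:main} gives the exact worst-case order of every eigenvalue, in all six regimes. The classical condition is automatic precisely when $Dr<1$. An eigenvalue of order $p$, the signature of a strong factor, is possible precisely when $\min\{s,D\}r>1$.
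\item Between these thresholds the worst-case order is $p^\alpha$, with $\alpha=\log(Dr)/\log(D/s)$. For Gaussian errors and $T\ge p^{1-\alpha}$, this is the exact order of factor strength needed by methods that use only the contemporaneous covariance or coarsely sampled data (Theorems~\ref{thm:pc} and~\ref{thm:imitate}).
\item For finite-range interactions on an infinite vertex-transitive graph, Theorem~\ref{thm:geometry} shows that short memory of the individual series implies the classical condition if and only if the graph is recurrent. On $\Z^2$ no choice of coefficients can violate it. On $\Z^3$, series that are individually white noise can have a dynamic eigenvalue of order $p$ at every frequency.
\end{enumerate}

Several ideas are borrowed. Lemma~\ref{lem:perc} is a least squares version of the information percolation method of Evans and Schulman (1999), in the form given by Polyanskiy and Wu (2017, Theorem 5). The extremal networks are modelled on generalized de Bruijn graphs (Imase and Itoh, 1981). The positive half of Theorem~\ref{thm:geometry} follows the cut-off idea of Mermin and Wagner (1966). Dependence on dimension is known for translation-invariant linear systems (Bamieh et al., 2012). In particular, Jiradilok and Mossel (2024) show that plain averaging along the layers of a lattice preserves a signal only in dimension four or more. Heterogeneous coefficients lower this dimension to three. Our construction for that case is in the spirit of the unpredictable paths of Benjamini et al.\ (1998), and uses a recursion of the kind familiar from fault-tolerant computation (G\'acs, 2001).

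Section~\ref{sec:problem} defines the classes of errors and Section~\ref{sec:theory} states the results. Section~\ref{sec:illustration} gives a numerical illustration and Section~\ref{sec:discussion} discusses limitations. The proofs occupy Appendices~\ref{app:thm} and~\ref{app:lem}, and Appendix~\ref{app:vard} treats higher lag orders.

\medskip\noindent{\em Notation.} We write $\|A\|_\op$, $\|A\|_\F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. The spectral radius is $\varrho(A)$, and $\lambda_j(A)$ is the $j$th largest eigenvalue of a Hermitian matrix. The vector of ones is $\one$, and $[n]=\{1,\dots,n\}$. Unless stated otherwise, positive constants $c,C$ depend only on $(s,D,r)$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

\section{Problem Formulation.}\label{sec:problem}

Let $u_t\in\mathbb R^p$ be the stationary solution of \eqref{eq:var}, where $\varrho(B)<1$ and $\epsilon_t$ is white noise with covariance $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$, $\sigma_i>0$. Its impulse responses, covariance and spectral density are
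\[
\Psi_k=B^k\Sigma^{1/2},\qquad \Gamma=\sum_{k\ge0}\Psi_k\Psi_k^\top,\qquad 2\pi g_u(\omega)=(I-Be^{-i\omega})^{-1}\Sigma\,(I-B^\top e^{i\omega})^{-1}.
\]
Put $\M(g_u)=\sup_\omega\lambda_1(g_u(\omega))$, so that $\lambda_1(\Gamma)\le2\pi\M(g_u)$. The population $R^2$ of equation $i$ is $R_i^2=1-\sigma_i^2/\Gamma_{ii}$.

\begin{definition}[Sparse VAR errors]
For integers $s,D\ge1$ and $r\in(0,1)$, the class $\U_p(s,D,r)$ consists of the processes above such that $B$ has at most $s$ nonzero entries in each row and at most $D$ in each column, and $\Gamma_{ii}\le1$ and $R_i^2\le r$ for all $i$.
\end{definition}

The variance bound only fixes units, because rescaling a series changes neither the zeros of $B$ nor the $R_i^2$. Some bound on $R_i^2$ is unavoidable, since noiseless copying along a binary tree makes half of the panel identical. No further restriction is placed on the signs, the norms or the spectral radius of $B$.

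In spatial applications the admissible links are known. Let $G$ be an infinite, connected, locally finite graph that is vertex-transitive, such as $\Z^2$. It is \emph{recurrent} if simple random walk on it returns to its start almost surely. It has \emph{linear growth} if balls of radius $n$ have $O(n)$ vertices.

\begin{definition}[Local VAR errors]
The class $\V(G,\ell,M)$ consists of the stable processes \eqref{eq:var} indexed by a finite set of vertices of $G$, such that $\Sigma=I$, $B_{ab}=0$ whenever $\mathrm{dist}(a,b)>\ell$, and $\Gamma_{aa}\le M$ for all $a$. The subclass $\V_0(G,\ell,M)$ requires $2\pi[g_u(\omega)]_{aa}\le M$ for all $a$ and $\omega$.
\end{definition}

Here $\Sigma=I$ fixes units, and $\Gamma_{aa}\le M$ says that $R_a^2\le1-1/M$. Membership of $\V_0$ says that each series, taken alone, has short memory. The coefficients may vary freely from site to site.

\section{Theoretical Properties.}\label{sec:theory}

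We proceed in three steps. Section~\ref{sec:eig} finds the worst-case eigenvalues over $\U_p(s,D,r)$. Section~\ref{sec:recovery} turns them into thresholds for factor recovery, and Section~\ref{sec:geometry} treats local VAR errors. Only Section~\ref{sec:recovery} assumes normality. Throughout, $s_*=\min\{s,D\}$.

\subsection{Eigenvalue Bounds under Sparsity.}\label{sec:eig}

\begin{theorem}[Worst-case order of all eigenvalues]\label{thm:main}
Fix integers $s,D\ge1$ and $r\in(0,1)$. For all $1\le j\le p$,
\[
\sup_{u\in\U_p(s,D,r)}\lambda_j(\Gamma)\asymp\Phi(p/j),\qquad
\Phi(x):=\begin{cases}
1,& Dr<1,\\
\log(ex),& s_*r<1=Dr,\\
x^\alpha,& s_*r<1<Dr,\\
\sqrt x,& s_*r=1=Dr,\\
x/\log(ex),& s_*r=1<Dr,\\
x,& s_*r>1,
\end{cases}
\]
where in the third case $s_*=s$ and $\alpha:=\log(Dr)/\log(D/s)\in(0,1)$.
\end{theorem}

The two degrees play different roles. The product $Dr$ bounds the rate at which the total effect of a shock grows as it spreads. The product $sr$ bounds the rate at which a single series retains a signal by pooling its regressors. When $sr<1<Dr$, a shock reaches ever more series but is ever fainter in each, and the process stops when the panel is exhausted. The tree of Mlikota (2026) corresponds to $s=1$. For $s\ge2$ the worst case is strictly stronger than any tree with the same $D$ and $r$.

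The theorem also counts spurious factors. In the intermediate phase, at most $Cp\tau^{-1/\alpha}$ eigenvalues exceed a level $\tau$, and this order is attained for $C\le\tau\le cp^\alpha$. When $s<D$, the extremal matrices are nilpotent. Hence $\varrho(B)$, a common measure of the strength of dependence, can be zero in the worst case.

The upper bounds come from a comparison with percolation. Call $(j,t-1)$ a \emph{parent} of the node $(i,t)$ if $B_{ij}\ne0$, and declare each node open with probability $r$, independently. Let $\mathcal S_k(i)$ be the set of $j$ for which some chain of parents leads from $(i,t)$ to $(j,t-k)$ with every node except possibly the last open. Put
\[
\pi_k(i,j)=\mathbb P\{j\in\mathcal S_k(i)\},\qquad q_k(i)=\mathbb P\{\mathcal S_k(i)\ne\emptyset\},\qquad \Gamma_k=B^k\Gamma(B^k)^\top .
\]

\begin{lemma}[Domination by percolation]\label{lem:perc}
Suppose that $\Gamma_{ii}\le1$ and $R_i^2\le r$ for all $i$. Then for all $k\ge0$, $i\in[p]$ and $z\in\mathbb R^p$,
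\[
(\Psi_kz)_i^2\le\sum_j\pi_k(i,j)z_j^2\qquad\text{and}\qquad(\Gamma_k)_{ii}\le q_k(i).
\]
\end{lemma}

\begin{lemma}[Decay of impulse responses]\label{lem:decay}
For $u\in\U_p(s,D,r)$ and $k\ge0$, we have $\|\Psi_k\|_\op^2\le(Dr)^k$ and $\|\Psi_k\|_\F^2\le\tr\Gamma_k\le p(s_*r)^k$. If $s_*r=1$ and $k\ge1$, then also $\tr\Gamma_k\le Cp/k$.
\end{lemma}

Summing over $k$, with $\sqrt{2\pi\M(g_u)}\le\sum_k\|\Psi_k\|_\op$, gives explicit constants below the first threshold.

\begin{corollary}\label{cor:weak}
If $u\in\U_p(s,D,r)$ and $Dr<1$, then for any $s$,
\[
\lambda_1(\Gamma)\le(1-Dr)^{-1},\qquad 2\pi\M(g_u)\le(1-\sqrt{Dr})^{-2}.
\]
If the series have unit variance, then also $\|B^k\|_\op\le(1-r)^{-1/2}(Dr)^{k/2}$.
\end{corollary}

In this regime the geometric decay assumed by Krampe and Margaritella (2021) is thus a consequence of column sparsity and fit.

\begin{remark}[Correlated innovations]\label{rem:corr}
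Suppose that $\Gamma_{ii}\le1$ and $(1-r)I\preceq\Sigma\preceq\bar\sigma^2I$, with $\Sigma$ not diagonal. The VAR with the same $B$ and innovation covariance $(1-r)I$ lies in $\U_p(s,D,r)$. Hence the upper bounds of Theorem~\ref{thm:main} persist, multiplied by $\bar\sigma^2/(1-r)$.
\end{remark}

\subsection{Thresholds for Factor Recovery.}\label{sec:recovery}

Suppose that \eqref{eq:afm} is observed at $T$ distinct dates, not necessarily consecutive. Stack the observations as $\mathbf X=\Theta+\mathbf U\in\mathbb R^{T\times p}$, where $\Theta=\mathbf F\Lambda^\top$ has rank $K$. The strength of the weakest factor is $\mu=\lambda_K(\Theta^\top\Theta/T)$. The PC estimator $\widehat\Theta$ is a best rank-$K$ approximation of $\mathbf X$, and $\theta$ denotes the largest angle between the column spaces of $\widehat\Theta$ and $\Theta$.

\begin{theorem}[Recovery above the threshold]\label{thm:pc}
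Let $u\in\U_p(s,D,r)$ be Gaussian. Suppose that $sr<1<Dr$, or that $Dr<1$, in which case put $\alpha=0$. Let $\nu=C(p^\alpha+p/T)$ with $C$ large enough, and let $\widehat K$ count the eigenvalues of $\mathbf X^\top\mathbf X/T$ that exceed $\nu$. With probability at least $1-e^{-T}$, for every $\Theta$ of rank $K$,
\[
\widehat K\le K,\qquad \widehat K=K\ \text{ if }\mu>4\nu,\qquad \|\widehat\Theta-\Theta\|_\F^2/T\le8K\nu,\qquad\sin^2\theta\le4\nu/\mu .
\]
\end{theorem}

\begin{theorem}[Exact imitation at the threshold]\label{thm:imitate}
Suppose that $s<D$, $Dr>1$ and $sr\ne1$. For all large $p$ there are Gaussian $u,u'\in\U_p(s,D,r)$ and $\Lambda\in[-1,1]^p$ with $\|\Lambda\|^2\ge c\,\Phi(p)$ such that the following holds. If $F_t$ is i.i.d.\ $\mathcal N(0,1)$ and independent of $u'$, then
\[
X_t=u_t\qquad\text{and}\qquad X_t=\Lambda F_t+u_t'
\]
have the same covariance matrix, and the same joint law at any set of dates that are at least $C\log p$ apart.
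\end{theorem}

For $sr<1<Dr$ and $T\ge p^{1-\alpha}$, the two theorems match. PC finds every factor of strength above a large multiple of $p^\alpha$. At a small multiple of $p^\alpha$, no amount of coarsely sampled data can establish that a factor is present. For $1/r<s<D$, the same impossibility holds for a strong factor. The two models can then be told apart only through lagged dependence at short horizons, which is the information used by lag adjustment.

\subsection{The Role of Network Geometry.}\label{sec:geometry}

Theorem~\ref{thm:main} takes the worst case over all networks. On a given network, strong correlation may be impossible for every $r<1$.

\begin{theorem}[Growth and recurrence dichotomies]\label{thm:geometry}
Let $G$ be an infinite, connected, locally finite, vertex-transitive graph.
\begin{enumerate}
\item[(a)] If $G$ has linear growth, then $\M(g_u)$ is bounded on $\V(G,\ell,M)$ for all $\ell$ and $M$. Otherwise $\lambda_1(\Gamma)$ is unbounded on $\V(G,\ell,M)$ for some $\ell$ and $M$.
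\item[(b)] If $G$ is recurrent, then $\M(g_u)$ is bounded on $\V_0(G,\ell,M)$ for all $\ell$ and $M$. Otherwise $\lambda_1(\Gamma)$ is unbounded on $\V_0(G,\ell,M)$ for some $\ell$ and $M$.
\item[(c)] There is an absolute constant $M$ such that, for arbitrarily large $p$, the class $\V_0(\Z^3,3,M)$ contains a $p$-dimensional process whose components are individually white noise and for which $2\pi\lambda_1(g_u(\omega))\ge p/3$ at every $\omega$.
\end{enumerate}
\end{theorem}

Part (a) covers banded VARs: a uniform bound on the $R_i^2$ below one gives the conditions of both Chamberlain and Rothschild (1983) and Forni and Lippi (2001). By part (b), a local VAR in the plane can have unbounded eigenvalues only if the spectral density of some individual series is unbounded too. A condition on the whole panel thus reduces to conditions on one series at a time. Part (c) shows that this reduction fails in three dimensions.

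\section{An Illustration with US Financial Returns.}\label{sec:illustration}

Table 4 of Lin and Michailidis (2019) reports the total $R^2$ and the factor $R^2$ for weekly returns of US financial firms. The share of non-factor variance explained by lags is then about $1.4\%$ before the 2007--2009 crisis, $8.3\%$ during it and $0.6\%$ after it. Taking these shares as $r$, the critical out-degree $1/r$ is about $72$, $12$ and $167$. Only the crisis value is below the panel size of $56$. The shares are in-sample averages rather than population maxima, so this calculation is only indicative.

\section{Discussion.}\label{sec:discussion}

We have found how strongly correlated sparse VAR errors can be, in terms of the two degrees and the fit of the equations, and on which vertex-transitive networks strong correlation is impossible. This separates the cases in which ordinary PC is guaranteed to work from those in which a network can imitate a factor.

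The results have limits. Theorem~\ref{thm:main} is a worst-case statement for fixed $(s,D,r)$, and its constants are not uniform near the critical values. Theorem~\ref{thm:imitate} does not apply to methods that use consecutive observations. For higher lag orders we obtain the same thresholds and exponent, but lose a logarithm in the intermediate phase and do not treat the critical cases. A counterpart of Theorem~\ref{thm:geometry} for graphs without symmetry remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=0pt}
\item Acemoglu, D., Carvalho, V., Ozdaglar, A. and Tahbaz-Salehi, A. (2012). The network origins of aggregate fluctuations. \emph{Econometrica} 80.
\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70.
\item Bamieh, B., Jovanovi\'c, M., Mitra, P. and Patterson, S. (2012). Coherence in large-scale networks: dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automat. Control} 57.
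\item Barigozzi, M., Cho, H. and Owens, D. (2024). FNETS: factor-adjusted network estimation and forecasting for high-dimensional time series. \emph{J. Bus. Econom. Statist.} 42.
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.
\item Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. \emph{Ann. Probab.} 26.
\item Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51.
\item Chudik, A. and Pesaran, M.~H. (2011). Infinite-dimensional VARs and factor models. \emph{J. Econometrics} 163.
\item Chudik, A. and Pesaran, M.~H. (2013). Econometric analysis of high dimensional VARs featuring a dominant unit. \emph{Econometric Rev.} 32.
\item Evans, W. and Schulman, L. (1999). Signal propagation and noisy circuits. \emph{IEEE Trans. Inform. Theory} 45.
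\item Foerster, A., Sarte, P.-D. and Watson, M. (2011). Sectoral versus aggregate shocks: a structural factor analysis of industrial production. \emph{J. Polit. Econ.} 119.
\item Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. \emph{Econometric Theory} 17.
\item G\'acs, P. (2001). Reliable cellular automata with self-organization. \emph{J. Stat. Phys.} 103.
\item Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\item Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\item Imase, M. and Itoh, M. (1981). Design to minimize diameter on building-block network. \emph{IEEE Trans. Comput.} 30.
\item Jiradilok, P. and Mossel, E. (2024). Gaussian broadcast on grids. arXiv:2402.11990.
\item Knuth, D. (1998). \emph{The Art of Computer Programming}, Vol.~3, 2nd ed. Addison-Wesley.
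\item Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.
\item Lin, J. and Michailidis, G. (2019). Approximate factor models with strongly correlated idiosyncratic errors. arXiv:1912.04123.
\item Mermin, N.~D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. \emph{Phys. Rev. Lett.} 17.
\item Mlikota, M. (2026). Factors as transmission patterns. arXiv:2612.03805.
\item Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer.
\item S\'ark\"ozy, A. and Szemer\'edi, E. (1965). \"Uber ein Problem von Erd\H os und Moser. \emph{Acta Arith.} 11.
\item Woess, W. (2000). \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press.
\end{list}}

\appendix
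\numberwithin{lemma}{section}
\section{Proofs for the Main Theorems.}\label{app:thm}

We use three auxiliary lemmas, proved in Appendix~\ref{app:lem}. Stochastic matrices have rows summing to one.

\begin{lemma}\label{lem:layers}
Let $n_0\le n_1\le\cdots$ be positive integers with $sn_k\le Dn_{k-1}$. There are stochastic $n_k\times n_{k-1}$ matrices $P_k$, with at most $s$ nonzero entries per row and $D$ per column, such that $P_{k,j}:=P_kP_{k-1}\cdots P_{k-j+1}$ satisfies
\[
\|P_{k,j}\|_\infty\le s^{-j}+\frac2{n_{k-j}}\,\mathbb I\{2s^j>n_{k-j}\},\qquad 1\le j\le k.
\]
If the $n_k$ are all equal, so are the $P_k$.
\end{lemma}

\begin{lemma}\label{lem:ims}
Let $Q$ be a Hermitian matrix on a countable set, with finitely many nonzero entries in each row. Suppose that $|x_a|^2\le Mx^*Qx$ for all $a$ and all finitely supported $x$. Suppose also that $Qv=\lambda^{-1}v$, where $\lambda>0$ and $\sup_a|v_a|=v_o=1$. Then every finitely supported real $\phi$ with $\phi_o=1$ satisfies
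\[
\frac1M\le\frac1\lambda\sum_a\phi_a^2+\frac12\sum_{a,b}|Q_{ab}|(\phi_a-\phi_b)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:mix}
There is an absolute constant $C$ with the following property. For every power $n$ of $64$ there are tridiagonal doubly stochastic $n\times n$ matrices $Q_1,Q_2,\dots$ such that
\[
\|Q_{z+k}\cdots Q_{z+1}\|_\infty\le C(1+k)^{-6/11}+1/n\qquad\text{for all }z,k\ge0.
\]
\end{lemma}

We repeatedly use that the squared norm of a probability vector is at most its largest entry. Also, when $\Sigma=I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
\lambda_1(\Gamma)\ge\frac1p\sum_k\|\one^\top B^k\|^2\ge\sum_k\Big(\frac{\one^\top B^k\one}p\Big)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) proves the upper bound, and parts (ii) and (iii) prove the lower bound.

\paragraph{Part (i).} Put $x=p/j$. For every $m\ge0$ we have $\Gamma=\sum_{k<m}\Psi_k\Psi_k^\top+\Gamma_m$. Weyl's inequality and Lemma~\ref{lem:decay} give
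\[
\lambda_j(\Gamma)\le\sum_{k<m}(Dr)^k+\frac{\tr\Gamma_m}j .
\]
The last term is at most $x(s_*r)^m$. If $s_*r=1$ and $m\ge1$, it is at most $Cx/m$. Choose $m$ as follows.
\begin{itemize}
\item If $Dr<1$, let $m\to\infty$.
\item If $s_*r<1\le Dr$, take $m=\lceil\log x/\log(D/s)\rceil$. Then $x(sr)^m\le(Dr)^m$, and $\sum_{k\le m}(Dr)^k\le C\Phi(x)$.
\item If $s_*r=1=Dr$, take $m=\lceil\sqrt x\rceil$.
\item If $s_*r=1<Dr$, take $m=\lceil\log(ex)/(2\log(Dr))\rceil$. The bound is $C\sqrt x+Cx/\log(ex)\le C\Phi(x)$.
\item If $s_*r>1$, take $m=0$ and use $\tr\Gamma\le p$.
\end{itemize}

\paragraph{Part (ii).} For the lower bound we may assume $s\le D$. We may also assume $j=1$, by taking $j$ independent copies of an example with $\lfloor p/j\rfloor$ series. Unused series are filled with white noise. White noise also settles the case $Dr<1$ and all bounded $p$. It suffices to construct examples with
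\begin{equation}\label{eq:target}
\Sigma=I\qquad\text{and}\qquad\Gamma_{ii}\le(1-r)^{-1}\ \text{ for all }i,
\end{equation}
since multiplication by $\sqrt{1-r}$ puts them in $\U_p(s,D,r)$.

Suppose first that $s=D$ and $sr\ge1$, so that $s\ge2$. Let $P$ be the matrix of Lemma~\ref{lem:layers} for $n_k\equiv p$, and take $B=\sqrt{1-\eta}\,P$ with $0<\eta<1$. Then
\[
\Gamma_{ii}\le\sum_{j\ge0}(1-\eta)^j\Big(s^{-j}+\frac2p\Big)\le\frac s{s-1}-\frac\eta s+\frac2{p\eta},
\]
and \eqref{eq:mean} gives $\lambda_1(\Gamma)\ge1/\eta$. If $sr=1$, then $s/(s-1)=(1-r)^{-1}$, and \eqref{eq:target} holds with $\eta=\sqrt{2s/p}$. If $sr>1$, then $s/(s-1)<(1-r)^{-1}$, and \eqref{eq:target} holds with $\eta=C/p$.

\paragraph{Part (iii).} Now let $s<D$ and $Dr\ge1$. Put $\kappa=D/s$ and $\beta=\min\{sr,1\}$. Given $n_0\ge4s$, define $n_k=\lfloor\kappa n_{k-1}\rfloor$. Since $1/(\kappa-1)\le s$,
\begin{equation}\label{eq:nk}
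n_0\kappa^k/2\le n_k\le n_0\kappa^k .
\end{equation}
Let $h$ be the largest integer with $n_0\kappa^{h+1}/(\kappa-1)\le p$. Then $\sum_{k\le h}n_k\le p$ and $\kappa^h\asymp p/n_0$. Arrange the series in layers $k=0,\dots,h$ of sizes $n_k$, with
\[
u_t^{(0)}=\epsilon_t^{(0)},\qquad u_t^{(k)}=\sqrt{\beta(1-\eta_k)}\,P_ku_{t-1}^{(k-1)}+\epsilon_t^{(k)} ,
\]
where $\eta_k\in[0,1/2]$ is chosen below. The transition matrix is nilpotent and has the required degrees. By Lemma~\ref{lem:layers}, a series in layer $k\ge1$ has variance at most
\[
1+(1-\eta_k)\sum_{j\ge1}(\beta/s)^j+e_k\le\frac1{1-\beta/s}-\frac{\eta_k\beta}s+e_k,\qquad
e_k:=\sum_{j=1}^k\frac{2\beta^j}{n_{k-j}}\mathbb I\{2s^j>n_{k-j}\}.
\]
By \eqref{eq:nk} and $n_0\ge4$, the indicator vanishes unless $D^j>\kappa^k$, that is, unless $j>\gamma k$ with $\gamma=\log\kappa/\log D>0$. Hence
\[
e_k\le C_0\beta^{\gamma k}/n_0,\qquad C_0=4\kappa/(\kappa-1).
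\]

If $sr\le1$, then $\beta/s=r$, and \eqref{eq:target} holds with $\eta_k=C_0\beta^{\gamma k}/(rn_0)$. We secure $\sum_{k=1}^h\eta_k\le1/2$ by taking $n_0$ to be a large constant when $sr<1$, and $n_0=\lceil C\log p\rceil$ when $sr=1$. If $sr>1$, then $\beta/s<r$, and \eqref{eq:target} holds with $\eta_k=0$ and $n_0$ a large constant. In every case $\prod_{k=1}^h(1-\eta_k)\ge1/2$.

The vector $\one^\top P_{h,j}$ has $n_{h-j}$ entries that sum to $n_h$, so its squared norm is at least $n_h^2/n_{h-j}$. Therefore
\[
\lambda_1(\Gamma)\ge\mathrm{Var}\big(n_h^{-1/2}\one^\top u_t^{(h)}\big)\ge\frac12\sum_{j=0}^h\beta^j\frac{n_h}{n_{h-j}}\ge\frac14\sum_{j=0}^h(\beta\kappa)^j .
\]
If $sr<1$, then $\beta\kappa=Dr$ and $\kappa^h\asymp p$. The sum has order $\log p$ when $Dr=1$, and order $(\kappa^h)^\alpha\asymp p^\alpha$ when $Dr>1$. If $sr\ge1$, it has order $\kappa^h\asymp p/n_0$, which is $p/\log p$ when $sr=1$ and $p$ when $sr>1$.
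\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Write $\mathbf U=\sum_k\mathbf Z_k\Psi_k^\top$, where each $\mathbf Z_k$ is a $T\times p$ matrix of independent standard normal entries. Different $\mathbf Z_k$ may be dependent. By Lemma~\ref{lem:decay},
\[
\varsigma:=\sum_k\|\Psi_k\|_\op\le\sum_k\min\{(Dr)^k,p(s_*r)^k\}^{1/2}\le Cp^{\alpha/2},\qquad\sum_k\|\Psi_k\|_\F\le C\sqrt p .
\]
Gordon's inequality gives $\mathbb E\|\mathbf Z_k\Psi_k^\top\|_\op\le\sqrt T\|\Psi_k\|_\op+\|\Psi_k\|_\F$ (Halko et al., 2011, Proposition 10.1). For unit vectors $a,b$, the Gaussian variable $a^\top\mathbf Ub$ has standard deviation at most $\varsigma$. By Gaussian concentration, with probability at least $1-e^{-T}$,
\[
\|\mathbf U\|_\op\le\sqrt T\varsigma+C\sqrt p+\sqrt{2T}\varsigma\le\sqrt{T\nu}.
\]
On this event the singular values of $\mathbf X$ and $\Theta$ differ by at most $\sqrt{T\nu}$, which proves the claims about $\widehat K$. Also $\|\widehat\Theta-\Theta\|_\op\le2\sqrt{T\nu}$, and this difference has rank at most $2K$, which gives the Frobenius bound. Finally, let $\widehat\Pi$ project onto the column space of $\widehat\Theta$. Then
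\[
\sqrt{T\mu}\,\sin\theta\le\|(I-\widehat\Pi)\Theta\|_\op\le\|\Theta-\widehat\Theta\|_\op\le2\sqrt{T\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imitate}]
Take the network of part (iii) above on $\lfloor p/2\rfloor$ series, with Gaussian innovations. Here $n_0$ is a constant. The response of layer $h$ to the shocks of layer $0$ is a multiple of $P_{h,h}$, with squared multiplier between $\beta^h/2$ and $1$. The $n_0$ columns of $P_{h,h}$ sum to $\one$. So some series $w$ in layer $0$ has a response vector $\psi\in[0,1]^{n_h}$ with
\[
\|\psi\|^2\ge\frac{\beta^hn_h}{2n_0^2}\ge c(\beta\kappa)^h\ge c\,\Phi(p).
\]
Add an independent duplicate of layers $0,\dots,h-1$, in which the innovation variance of $w$ is halved. In $u$, layer $h$ is driven by the original layer $h-1$. In $u'$, it is driven by the duplicate. Halving this variance increases no $\Gamma_{ii}$ and no $R_i^2$. After multiplication by $\sqrt{1-r}$, both processes therefore lie in $\U_p(s,D,r)$.

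Layer $k$ at date $t$ depends only on shocks whose date minus layer equals $t-k$. Hence at any one date the layers are independent of each other, and so are the two versions of each layer. The covariance matrices of $u_t$ and $u_t'$ differ only in layer $h$, where the first exceeds the second by $(1-r)\psi\psi^\top/2$. Take $\Lambda=\sqrt{(1-r)/2}\,\psi$ on layer $h$, and zero elsewhere. The two models then have equal covariance matrices. Both are Gaussian moving averages of order at most $h\le C\log p$, so observations more than $h$ dates apart are independent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Constants in this proof may depend on $(G,\ell,M)$. Let $V(n)$ be the number of vertices in a ball of radius $n$. We use the following facts, due to Gromov, Trofimov, Bass, Guivarc'h and Varopoulos; see Woess (2000, Sections 2, 3, 5 and 14).
\begin{enumerate}
\item[(F1)] Either $V(n)$ grows faster than every polynomial, or $V(n)\asymp n^\delta$ for an integer $\delta\ge1$. If $\delta\le4$, then $G$ is quasi-isometric to $\Z^\delta$ or, when $\delta=4$, possibly to the discrete Heisenberg group.
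\item[(F2)] $G$ is recurrent if and only if $V(n)=O(n^2)$. In that case, for every vertex $o$ and every $\varepsilon>0$, some finitely supported $\phi$ has $\phi_o=1$ and $\sum_{a\sim b}(\phi_a-\phi_b)^2\le\varepsilon$.
\item[(F3)] If $V(n)\ge cn^5$, then simple random walk satisfies $P^k(a,a)\le Ck^{-5/2}$.
\end{enumerate}

\paragraph{Part (i): the upper bounds.} For $u\in\V(G,\ell,M)$, the identity $\Gamma=B\Gamma B^\top+I$ gives $\Gamma\succeq I$, and hence $\sum_bB_{ab}^2\le M$. Fix $\omega$, and let $\lambda=2\pi\lambda_1(g_u(\omega))$ have eigenvector $w$, scaled so that $\max_a|w_a|=w_o=1$. Put $A_\omega=I-Be^{-i\omega}$, so that $2\pi g_u(\omega)=(A_\omega^*A_\omega)^{-1}$.

For (b), apply Lemma~\ref{lem:ims} with $Q=A_\omega^*A_\omega$ and $v=w$. Its first hypothesis holds because $|x_a|^2\le(Q^{-1})_{aa}\,x^*Qx$. The entries of $Q$ are bounded by $C$ and vanish beyond distance $2\ell$. Summing along shortest paths in $G$, the last term in the lemma is at most $C\sum_{a\sim b}(\phi_a-\phi_b)^2$. By (F2), choose $\phi$ to make this at most $1/(2M)$. By transitivity, one such $\phi$, moved by an automorphism, serves for every $o$. Thus $\lambda\le2M\sum_a\phi_a^2$, a bound that depends on neither $u$ nor $\omega$.

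For (a), work on the space-time graph $G\times\Z$. It is transitive with quadratic growth, hence recurrent. Define $(Ax)_t=x_t-Bx_{t-1}$ and $Q=A^\top A$. For finitely supported $x$ we have $x_t=\sum_kB^k(Ax)_{t-k}$, so
\[
|x_{a,t}|^2\le\Gamma_{aa}\|Ax\|^2\le Mx^*Qx.
\]
The array $v_{a,t}=w_ae^{i\omega t}$ satisfies $Qv=\lambda^{-1}v$. The entries of $Q$ are bounded and vanish beyond distance $2\ell+1$. The argument for (b) now applies on $G\times\Z$.

\paragraph{Part (ii): examples on $\Z^3$ and $\Z^2$.} Take $n$ and $Q_z$ from Lemma~\ref{lem:mix}, and let $N=n^2$. On $[n]^2\times[N]$, let $u_t(z)$ denote slice $z$, and put
\[
u_t(z)=(Q_z\otimes Q_z)\,u_{t-1}(z-1)+\epsilon_t(z),\qquad u_t(0)=0.
\]
This VAR is nilpotent, has range $3$, and has $p=N^2$ series. Shocks from slice $z-k$ enter slice $z$ only at lag $k$. So every series is white noise, with variance at most
\[
\sum_{k<N}\big(C(1+k)^{-6/11}+1/n\big)^2\le2C^2\sum_{k\ge0}(1+k)^{-12/11}+2=:M .
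\]
Let $\bar u_t(z)=\one^\top u_t(z)/n$, and define $\bar\epsilon_t(z)$ likewise, so that it has unit variance. Double stochasticity gives $\bar u_t(z)=\bar u_{t-1}(z-1)+\bar\epsilon_t(z)$. Hence $\lambda_1(\Gamma)\ge\mathrm{Var}(\bar u_t(N))=N$. Moreover,
\[
N^{-1/2}\sum_{z=1}^N\bar u_{t+z}(z)=N^{-1/2}\sum_{z=1}^N(N-z+1)\,\bar\epsilon_{t+z}(z)
\]
is white noise with variance at least $N^2/3=p/3$. The left side is a filter of $u$ whose transfer vector has norm one at every frequency. This proves (c), and the second claim of (b) for $\Z^3$ and $\Z^4$.

On $[n]\times[n]$, define $(Wx)(z)=Q_zx(z-1)$ with $x(0)=0$, and take $B=(I+W)/2$. Since $W^n=0$, we have $\varrho(B)=1/2$. Write $B^k=\sum_jb_{kj}W^j$ with $b_{kj}=2^{-k}\binom kj$. Then $\sum_kb_{kj}=2$, and $b_{kj}\le(1+k)^{-1/2}\le(1+j)^{-1/2}$ for $j\le k$. For different $j$, row $a$ of $W^j$ is supported on different slices. Its squared norm is at most $C(1+j)^{-6/11}$, because $1/n\le1/(1+j)$ when $j<n$. Hence
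\[
\Gamma_{aa}\le C\sum_j(1+j)^{-6/11}\sum_kb_{kj}^2\le2C\sum_j(1+j)^{-23/22},
\]
which is bounded uniformly in $n$. On the other hand, $\one^\top B^k\one/p\ge1-k/n$, so \eqref{eq:mean} gives $\lambda_1(\Gamma)\ge n/3$. This proves the second claim of (a) for $\Z^2$.

\paragraph{Part (iii): other transient graphs.} Suppose that $V(n)$ grows exponentially. Then for some $\gamma>1$, the sphere of radius $k$ has at least $\gamma^k$ vertices for infinitely many $k$. Choose $\rho<1$ with $\rho^2\gamma>1$. In a ball of radius $k$, link every vertex except the centre to one neighbour nearer the centre, with coefficient $\rho$. Each series is white noise with variance at most $(1-\rho^2)^{-1}$. The shock of the centre contributes at least $(\rho^2\gamma)^k$ to the variance of the normalized sum over the sphere. So $\lambda_1(\Gamma)$ is unbounded.

Suppose next that growth is subexponential. It suffices to find a stochastic matrix $P$ on $G$, of some finite range $\ell$, whose Green function $\mathcal G=\sum_kP^k$ satisfies
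\begin{equation}\label{eq:green}
\sup_a\sum_b\mathcal G(a,b)^2\le M<\infty .
\end{equation}
Indeed, let $B$ be the restriction of $P$ to a ball of radius $n$. Entrywise $0\le\sum_kB^k\le\mathcal G$, so $B$ is stable and the process lies in $\V_0(G,\ell,M)$. Also $\one^\top B^k\one\ge V(n-k\ell)$. For every $m$, subexponential growth provides an $n$ with $V(n-m\ell)\ge V(n)/2$. Then \eqref{eq:mean} gives $\lambda_1(\Gamma)\ge m/4$.

If $V(n)\ge cn^5$, simple random walk satisfies \eqref{eq:green}, because $\sum_b\mathcal G(a,b)^2=\sum_k(k+1)P^k(a,a)$ converges by (F3).

The Heisenberg group is $\Z^3$ with the product $(x,y,w)(x',y',w')=(x+x',y+y',w+w'+xy')$. Let $P$ multiply on the right by $(1,\xi,0)$, where $\xi$ is a fair sign. After $k$ steps from the identity, the first coordinate is $k$ and the last is $\sum_{j\le k}(j-1)\xi_j$. A sum of $k-1$ distinct positive integers with independent fair signs has no atom larger than $Ck^{-3/2}$ (S\'ark\"ozy and Szemer\'edi, 1965). The laws at different times have disjoint supports, so $\sum_b\mathcal G(a,b)^2\le1+C\sum_{k\ge1}k^{-3/2}$. This is \eqref{eq:green}.

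\paragraph{Part (iv): transfer.} Let $H$ be $\Z^\delta$ or the Heisenberg group, and let $f:H\to G$ be a quasi-isometry. Precompose $f$ with the dilation $x\mapsto kx$, or $(x,y,w)\mapsto(kx,ky,k^2w)$ respectively. The dilation is an injective homomorphism, and for large $k$ distinct points of its image are too far apart to be identified by $f$. The composition is therefore injective and Lipschitz. It carries the examples on $H$ to $G$, with a larger $\ell$ and the same $M$.

By (F1) and (F2), we have now covered every transient graph, which proves (b). A graph of superlinear growth is either transient or quasi-isometric to $\Z^2$. Since $\V_0\subset\V$, this proves (a).
\end{proof}

\section{Proofs for Lemmas.}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:perc}]
Work in $L^2$, and fix $Z$ in the closed span of the innovations dated $t-k$ or earlier. For a finite set $S$ of nodes, let $\varphi(S)$ be the squared norm of the projection of $Z$ on the span of $\{u_v:v\in S\}$.

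Let $v$ be a node of $S$ with the latest date, and suppose that this date exceeds $t-k$. Put $S'=S\setminus\{v\}$, and let $\pa(v)$ be the set of parents of $v$. Write $u_v=m_v+\epsilon_v$, where $m_v$ is spanned by the parents. The innovation $\epsilon_v$ is orthogonal to $Z$, to $m_v$, and to $u_w$ for all $w\in S'$. For nodes $w$ with the same date as $v$, this uses that $\Sigma$ is diagonal.

Let $\tilde m$ be the residual of $m_v$ after projection on $\{u_w:w\in S'\}$. The residual of $u_v$ is then $\tilde m+\epsilon_v$. If $\tilde m\ne0$,
\[
\varphi(S)-\varphi(S')=\frac{\|\tilde m\|^2}{\|\tilde m\|^2+\sigma_v^2}\cdot\frac{\langle Z,\tilde m\rangle^2}{\|\tilde m\|^2}\le r\,\big[\varphi(S'\cup\pa(v))-\varphi(S')\big].
\]
The first factor is at most $R_v^2\le r$ because $\|\tilde m\|\le\|m_v\|$. The second is at most the bracket, because $\tilde m$ is spanned by $S'\cup\pa(v)$ and is orthogonal to the span of $S'$. If $\tilde m=0$, the left side vanishes. In both cases,
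\begin{equation}\label{eq:step}
\varphi(S)\le(1-r)\,\varphi(S')+r\,\varphi(S'\cup\pa(v)).
\end{equation}

Start from $S=\{(i,t)\}$. While $S$ has a node dated after $t-k$, delete a latest one, and add its parents if it is open. No node is examined twice, so by \eqref{eq:step} the expectation of $\varphi(S)$ never decreases. The process ends at $S_{\rm end}=\mathcal S_k(i)\times\{t-k\}$. Since $\Gamma_{ii}\le1$,
\[
\langle Z,u_{it}\rangle^2\le\varphi(\{(i,t)\})\le\mathbb E\,\varphi(S_{\rm end}).
\]

First take $Z=\sum_jz_j\epsilon_{j,t-k}/\sigma_j$. Then $\langle Z,u_{it}\rangle=(\Psi_kz)_i$. The variables indexed by $S_{\rm end}$ are spanned by their own innovations and by earlier ones, so $\varphi(S_{\rm end})\le\sum_{j\in\mathcal S_k(i)}z_j^2$. This gives the first claim. Next take $Z$ to be $(B^ku_{t-k})_i$, normalized to unit length; if it vanishes, there is nothing to prove. Then $\langle Z,u_{it}\rangle^2=(\Gamma_k)_{ii}$ and $\varphi(S_{\rm end})\le\mathbb I\{\mathcal S_k(i)\ne\emptyset\}$. This gives the second.
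\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
A chain with $k$ links has its first $k$ nodes open with probability $r^k$. At most $D^k$ such chains end at a given node, and at most $s^k$ start there. So the column sums of $\pi_k$ are at most $(Dr)^k$, and its row sums are at most $(sr)^k$. Summing the first inequality of Lemma~\ref{lem:perc} over $i$ gives $\|\Psi_k\|_\op^2\le(Dr)^k$. The second gives
\[
\|\Psi_k\|_\F^2\le\tr\Gamma_k\le m_k:=\sum_iq_k(i)\le\sum_{i,j}\pi_k(i,j)\le p(s_*r)^k .
\]

For the critical case, write $\pa(i)=\{j:B_{ij}\ne0\}$. Decreasing events in independent variables are positively correlated (Harris, 1960), so
\begin{equation}\label{eq:harris}
q_{k+1}(i)\le r\Big[1-\prod_{j\in\pa(i)}\big(1-q_k(j)\big)\Big].
\end{equation}
For numbers $a_j\in[0,1]$ we have $1-\prod_j(1-a_j)\le\sum_ja_j-a_la_{l'}$ for any $l\ne l'$.

If $sr=1$, then $s\ge2$, and $\bar q_k=\max_iq_k(i)$ satisfies
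\[
\bar q_{k+1}\le r[1-(1-\bar q_k)^s]\le\bar q_k-r\bar q_k^2.
\]
Hence $1/\bar q_k$ increases by at least $r$ at each step, and $m_k\le p/(rk)$.

If $Dr=1$, put $E_k=\sum_iq_k(i)^2$ and $L_k=\sum_i\sum_{j\ne j'\in\pa(i)}q_k(j)q_k(j')$. Each $j$ lies in at most $D$ of the sets $\pa(i)$, and each set contains at most $s^2$ pairs. So \eqref{eq:harris} gives
\[
m_{k+1}\le m_k-rs^{-2}L_k,\qquad E_{k+1}\le r^2(DE_k+L_k)=rE_k+r^2L_k .
\]
Thus $Y_k=m_k+s^{-2}E_k$ satisfies $Y_{k+1}\le Y_k-(1-r)s^{-2}E_k$. Since $E_k\ge m_k^2/p\ge Y_k^2/(4p)$, we get $Y_{k+1}\le Y_k-cY_k^2/p$. Therefore $m_k\le Y_k\le p/(ck)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Number the rows and columns from zero. Let row $x$ of $P_k$ be the law of
\[
\Big\lfloor\frac{n_{k-1}(x+yn_k)}{sn_k}\Big\rfloor,\qquad y\text{ uniform on }\{0,\dots,s-1\}.
\]
It has at most $s$ nonzero entries. The integers $x+yn_k$ that lead to a given column lie in a half-open interval of length $sn_k/n_{k-1}\le D$. So each column has at most $D$ nonzero entries.

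The bound on $P_{k,j}$ is trivial for $s=1$, so let $s\ge2$. Follow the Markov chain from $x$ in layer $k$. Let $\zeta_l$ be its position after $l$ steps, divided by $n_{k-l}$. Then $\zeta_l=(\zeta_{l-1}+y_l)/s-\varepsilon_l$ with $0\le\varepsilon_l<1/n_{k-l}$. Hence
\[
\zeta_j=\frac{\zeta_0+Y}{s^j}-\varepsilon,\qquad Y=\sum_{l=1}^js^{l-1}y_l,\qquad0\le\varepsilon<\frac2{n_{k-j}} .
\]
Here $Y$ is uniform on $\{0,\dots,s^j-1\}$. A given endpoint confines $Y$ to a half-open interval of length $2s^j/n_{k-j}$. Its probability is therefore at most $s^{-j}\lceil2s^j/n_{k-j}\rceil$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ims}]
Take $x_a=\phi_av_a$, and use $2\phi_a\phi_b=\phi_a^2+\phi_b^2-(\phi_a-\phi_b)^2$. Since $Q$ is Hermitian and $Qv=\lambda^{-1}v$,
\[
x^*Qx=\frac1\lambda\sum_a\phi_a^2|v_a|^2-\frac12\sum_{a,b}\bar v_aQ_{ab}v_b(\phi_a-\phi_b)^2 .
\]
The left side is at least $|x_o|^2/M=1/M$, and $|v_a|\le1$ for all $a$.
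\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
A \emph{gate} on a line of sites is a matrix that acts on some disjoint pairs of adjacent sites and fixes the other sites. On each pair it either exchanges the two entries or replaces both by their mean. Gates are tridiagonal and doubly stochastic.

Any permutation of $N$ sites is a product of $N$ gates, by odd--even transposition sorting (Knuth, 1998, Section 5.3.4). It follows that replacing all entries on $2^a$ sites by their mean is a product of $a(2^a+1)$ gates. To see this, label the entries by $a$ binary digits. For each digit in turn, make the entries whose labels differ only in that digit adjacent, and average them. At the end all entries equal the mean, so the permutations need not be undone.

Let $J_m$ be the $64^m\times64^m$ matrix with all entries $64^{-m}$, and put $\Delta=2^{11}$. We claim that for any gate $Q$, the matrix $Q\otimes J_1$ is a product of $\Delta$ gates on the line that is $64$ times longer. First average within every block of $64$ sites, which takes $6\cdot65=390$ gates. Then treat in parallel the pairs of blocks on which $Q$ acts. Exchanging two blocks takes $128$ gates, and averaging them takes $7\cdot129=903$. The total is at most $1293$, and we pad it to $\Delta$ with identities.

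Say that a matrix has \emph{level} $m$ if it equals $Q\otimes J_m$ for some gate $Q$. We have $J_m=J_1\otimes J_{m-1}$ and $J_{m-1}^2=J_{m-1}$. By the claim, a matrix of level $m\ge1$ is thus a product of $\Delta$ matrices of level $m-1$. Write $n=64^{\bar m}$. Expand $J_{\bar m}$ recursively into $\Delta^{\bar m}$ gates, and repeat this list periodically to obtain $Q_1,Q_2,\dots$. For every $m\le\bar m$ and $l\ge0$, the product of the gates with indices in $(l\Delta^m,(l+1)\Delta^m]$ has level $m$. Its entries are therefore at most $64^{-m}=(\Delta^m)^{-6/11}$.

Any $k\ge2\Delta^m$ consecutive indices contain such an interval. Multiplication on either side by a doubly stochastic matrix does not increase the largest entry. For $k\ge2$, take $m=\min\{\bar m,\lfloor\log_\Delta(k/2)\rfloor\}$. This bounds the entries by $\max\{1/n,\,64(k/2)^{-6/11}\}$. For $k\le1$ they are at most one.
\end{proof}

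\section{Extension to Higher Lag Orders.}\label{app:vard}

Let $u_t=\sum_{l=1}^dB_lu_{t-l}+\epsilon_t$ be stable, with $\Sigma$ diagonal, $\Gamma_{ii}\le1$ and $R_i^2\le r$. Suppose that, counting over all lags, each equation has at most $s$ regressors and each series appears as a regressor at most $D$ times. Call this class $\U_p^d(s,D,r)$. Constants may now depend on $d$.

\begin{proposition}
Fix $d$, and put $x=p/j$. The supremum of $\lambda_j(\Gamma)$ over $\U_p^d(s,D,r)$ has order $1$ if $Dr<1$, and order $x$ if $s_*r>1$. If $sr<1<Dr$, it lies between $cx^\alpha$ and $Cx^\alpha\log(ex)$.
\end{proposition}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}, and $\lambda_j(\Gamma)\le\tr\Gamma/j\le x$ always holds. For the other upper bounds, let $\Psi_k$ be the response at lag $k$ to the standardized innovations.

Inequality \eqref{eq:step} uses only that parents have earlier dates. The exploration now ends at a set of nodes dated $t-k$ or earlier, and the same argument gives $(\Psi_kz)_i^2\le\sum_lw_k(i,l)z_l^2$. Here $w_k(i,l)$ is the sum of $r^{\text{number of links}}$ over all chains from $(i,t)$ to $(l,t-k)$. By duality, $\sum_l\Psi_k(i,l)^2/w_k(i,l)\le1$, with $0/0=0$.

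Split $w_k=w_k'+w_k''$ according to whether a chain has fewer than $m$ links or not. Split $\Psi_k=\Psi_k'+\Psi_k''$ entrywise in the same proportions. The last inequality then holds for each of the pairs $(\Psi_k',w_k')$ and $(\Psi_k'',w_k'')$. Hence $\|\Psi_k'\|_\op^2$ is at most the largest column sum of $w_k'$, and $\|\Psi_k''\|_\F^2$ is at most the sum of the entries of $w_k''$. A chain with $n$ links has a total lag between $n$ and $dn$, so
\[
\sum_k\|\Psi_k'\|_\op^2\le\sum_{n<m}(dn+1)(Dr)^n,\qquad\sum_k\|\Psi_k''\|_\F^2\le p\sum_{n\ge m}(sr)^n .
\]
Since $\Gamma\preceq2\sum_k\Psi_k'\Psi_k'^\top+2\sum_k\Psi_k''\Psi_k''^\top$, Weyl's inequality bounds $\lambda_j(\Gamma)$ by twice the first sum plus $2/j$ times the second. If $Dr<1$, take $m=\infty$, so that $\Psi_k''=0$. If $sr<1<Dr$, take $m=\lceil\log x/\log(D/s)\rceil$.
\end{proof}

\end{document}
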